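# Sharp error rates for barycentric portfolio strategies under model risk

Claude

*Autonomous unpublished manuscript*

Kuhn, Parpas, Rustem and Fonseca bound a robust multiperiod mean-variance problem from above on a barycentric scenario tree, and convert the tree solution into an implementable strategy. We determine how accurate this procedure is and how accurate it can be made. We assume finitely many serially independent models with bounded densities on a compact support, smooth likelihood ratios and a strictly attainable return target. Proportional transaction costs are allowed if all assets are risky and one bad period can put the target out of reach.

On regular grids of mesh δ, the tree bound has an error of exact order δ² whenever the optimal variance is positive. With a single model, the strategy nevertheless loses only O(δ³), on every tree. With two models it can lose order δ². A change of objective on the same tree restores O(δ³) for any finite number of models, both for the strategy and for the bound. The exponent three is optimal: in a market with one risky asset, every n-dimensional linear space of decision rules loses at least order n⁻³ somewhere on the efficient frontier.

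## 1 INTRODUCTION

Suppose that an investor trades $N$ assets over $T$ periods, with gross returns $\xi_t\in\mathbb R^N$ in period $t$. At the start of that period the holdings $w_t$ are rebalanced to $y_t$, using only the history $\xi^{t-1}=(\xi_1,\dots,\xi_{t-1})$. They then grow to the componentwise product $w_{t+1}=y_t\odot\xi_t$. Short sales are forbidden, and trades may incur proportional costs. The initial holdings $w_1$ are given, with $e^\top w_1=1$, where $e$ is the vector of ones.

Performance is measured by the excess wealth $X=e^\top w_{T+1}-B(\xi)$. Here $B$ is the terminal value of a non-negative buy-and-hold benchmark, which may be zero. Given rival models $P_1,\dots,P_K$ and a target $\varrho$, the investor solves:

$$\text{minimize}\quad J(X)=\max_k\operatorname{Var}_k(X)\qquad\text{s.t.}\quad \mathrm E_k(X)\ge\varrho\quad\forall k \tag{$\mathcal P$}$$

This is problem $\mathcal P_4$ of Kuhn *et al* (2009) with a finite ambiguity set. Those authors divide the return space into simplices and split each return among the vertices of its simplex. This gives a finite problem $\mathcal P^u$ on a scenario tree. Averaging its solution with the barycentric weights yields a feasible strategy for $\mathcal P$. By their Theorem 5.4, its excess wealth $\hat X$ satisfies:

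$$\inf\mathcal P\le J(\hat X)\le\inf\mathcal P^u \tag{1.1}$$

No rate is given for either inequality. The investor mainly cares about the first, since it measures the risk that is borne unnecessarily.

Bounds of this type go back to Madansky (1959). Their multistage convergence is studied by Frauendorfer (1996) and Kuhn (2008). Pagès and Wilbertz (2012) show that barycentric splitting integrates smooth functions with an error of second order in the cell diameter δ. Georghiou *et al* (2015) optimize directly over piecewise linear and other lifted decision rules.

Higher orders are known in optimal control. Messerer *et al* (2024) prove, for smooth problems, that ignoring a small noise costs only its fourth power. Rösch (2006) obtains an $L^2$ error of order $3/2$ for piecewise linear controls under bound constraints, assuming that the optimal control is Lipschitz and piecewise smooth. Neither kind of smoothness can be assumed here. The no-short-sales constraints create kinks, and each kink is integrated and optimized again at every earlier stage. We know of no rate beyond second order for strategies obtained from bounding trees.

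The contribution of this paper is to find the exact orders. Under conditions (A1)–(A3) of Section 2, which formalize the assumptions in the abstract, we prove the following.

- If $K=1$, then $J(\hat X)-\inf\mathcal P=O(\delta^3)$ on every tree, including history-dependent and badly shaped ones. On regular grids with Lipschitz densities, this extends to $K>1$ if only one model attains the worst-case variance at the optimum.
- With two models, the same strategy can lose order $\delta^2$.
- Replacing the tree variances by the variances of the averaged strategy gives a convex problem with the same variables and constraints. Its value and its strategy are $O(\delta^3)$-accurate for every $K$ and every tree.
- The exponent three cannot be raised. In one market, no linear family of decision rules does better uniformly along the frontier.

We assume nothing about where the constraints bind. Instead, we show that optimal strategies are differences of convex functions, using the calculus of Hartman (1959) and Veselý and Zajíček (1989).

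Section 2 specifies the model and the trees. Section 3 develops the convex analysis, and Section 4 applies it to a Lagrangian problem. Section 5 proves the upper bounds. Section 6 shows that they are sharp.

## 2 PORTFOLIO MODEL AND SCENARIO TREES

Let $c_b$ and $c_s$ be the unit costs of buying and selling, and put $\theta=(1-c_s)/(1+c_b)\in(0,1]$. If $\theta=1$, holdings $y\ge0$ can be reached from $w\ge 0$ exactly when $e^\top y=e^\top w$. If $\theta<1$, money can be discarded by simultaneous purchases and sales, and the condition becomes:

$$\max_{q\in\{\theta,1\}^N}q^\top(y-w)\le0 \tag{2.1}$$

In both cases the reachable set is $Y(w)=\sum_i w_i\operatorname{conv}A_i$. The set $A_i$ lists what can be done with one unit of asset $i$. It consists of the unit vector $e_i$, the vectors $\theta e_j$ for $j\ne i$ and, if $\theta<1$, the zero vector. Thus $\mathcal K=\{(w,y):w\ge0,\ y\in Y(w)\}$ is a polyhedral cone. Its dual cone is denoted by $\mathcal K^*$.

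We consider targets in an interval $I=[\varrho_-,\varrho_+]$ and impose three conditions throughout.

**(A1)** Under each model the $\xi_t$ are independent, with values in a convex polytope $\Xi\subset(0,u]^N$, where $u\ge1$. Under $P_1$ they have bounded densities. The ratios $L_k=\mathrm dP_k/\mathrm dP_1$ are positive and twice continuously differentiable near $\Xi^T$.

**(A2)** One of the following holds.

- (a) $\theta=1$. In this case asset 1 may be cash, with return 1. Densities and simplices then refer to the other coordinates.
- (b) $\theta<1$, all assets are risky, and the *crash* event $\{\max_i\xi_{t,i}<\varrho_-u^{1-T}\}$ has positive probability in each period.

**(A3)** Some strategy has an excess wealth $X^\circ$ with $\mathrm E_kX^\circ\ge\varrho_++\kappa$ for all $k$, where $\kappa>0$.

For example, nondegenerate lognormal models conditioned on a box $[l,u]^N$ with $0<l<\min\{u,\varrho_-u^{1-T}\}$ satisfy (A1) and (A2) for every $\theta$.

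We write $\mathrm E$ for $\mathrm E_1$. The symbols $c$, $C$ and $\delta_0$ denote positive constants, which may change from line to line. They may depend on the market, the models, $T$ and $I$, but not on the tree or on $\varrho\in I$. Since $c\le L_k\le C$, the norms defined by the different models are equivalent.

By (A1), $\mathrm E_k(d^\top\xi_t)^2\ge c|d|^2$ for all $d\in\mathbb R^N$. Moreover, the difference $D$ of the terminal wealths of two strategies satisfies:

$$\operatorname{Var}_k(D)\ge c\,\mathrm E_k(D^2) \tag{2.2}$$

Without cash, this follows by conditioning on $\xi^{T-1}$, because $\xi_T$ has a positive definite covariance matrix. With cash, write the wealth difference after $t$ periods as $D_t=d_t^\top\xi_t$, where $e^\top d_t=D_{t-1}$. For any real $a$ we have $a-D_t=(ae_1-d_t)^\top\xi_t$, so $\mathrm E_k(a-D_t)^2\ge c\,\mathrm E_k(a-D_{t-1})^2$. Now use $D_0=0$ and $a=\mathrm E_kD$.

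A *tree of mesh* $\delta\le1$ is built recursively. Given the tree history $\xi^{u,t-1}$, partition $\Xi$ into simplices of diameter at most δ. Draw $\xi^u_t$ from the vertices of the simplex containing $\xi_t$, using the barycentric weights as probabilities. The rule is the same under all models, and:

$$|\xi^u_t-\xi_t|\le\delta,\qquad \mathrm E(\xi^u_t\mid\xi,\xi^{u,t-1})=\xi_t \tag{2.3}$$

Also, $\xi_t$ is independent of $(\xi^{t-1},\xi^{u,t-1})$. Nodes of probability zero are deleted. Problem $\mathcal P^u$ is $\mathcal P$ with $\xi^u$ in place of $\xi$. Splitting preserves means and increases covariance matrices, so (2.2) also holds on the tree.

The *lift* of a tree strategy $z^u_t=(w^u_t,y^u_t)$ is $\hat z_t=\mathrm E(z^u_t\mid\xi)$. It depends only on $\xi^{t-1}$ and lies in $\mathcal K$. By (2.3), it obeys the wealth dynamics and has excess wealth $\hat X=\mathrm E(X^u\mid\xi)$. Hence:

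$$\mathrm E_k\hat X=\mathrm E_kX^u,\qquad \operatorname{Var}_kX^u=\operatorname{Var}_k\hat X+\mathrm E_k(X^u-\hat X)^2 \tag{2.4}$$

This gives (1.1).

The likelihood ratios on the tree are $L^u_k=\mathrm E(L_k(\xi)\mid\xi^u)$. We measure their bias by:

$$\omega=\sum_k\mathrm E\,|L^u_k-L_k(\xi^u)|$$

Some statements use a further condition, which is assumed only where it is mentioned.

**(A4)** $\Xi$ is a box, and the one-period densities under $P_1$ are Lipschitz on it. At every node, the partition is the standard (Freudenthal) triangulation of one uniform grid, with equally many cells along each side.

**LEMMA 2.1** *We always have $|L^u_k-L_k(\xi^u)|\le C\delta$. If $K=1$, then $\omega=0$. Under (A4), $\omega\le C\delta^2$.*

PROOF The first two claims are immediate. Under (A4) the pairs $(\xi_t,\xi^u_t)$ are independent. A Taylor expansion of $L_k$ at $\xi^u$ therefore gives:

$$\omega\le C\delta^2+C\sum_t\sum_v\Big|\int_\Xi(x-v)\,\phi_v(x)f_t(x)\,\mathrm dx\Big|$$

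Here $f_t$ is the density of $\xi_t$, and $\phi_v$ is the barycentric weight of the grid point $v$. For an interior point, $\phi_v$ is symmetric about $v$, so its term is at most $C\delta^2\int\phi_v$. For a boundary point the term is at most $C\delta\int\phi_v$. The integrals $\int\phi_v$ over all boundary points sum to $O(\delta)$. □

## 3 DIFFERENCES OF CONVEX FUNCTIONS

All domains in this section are compact and convex. A function is *d.c. with bound* $M$ if it is the difference of two convex functions whose absolute values and Lipschitz constants are at most $M$. A vector-valued map is d.c. if its components are. Twice continuously differentiable functions are d.c. The property is preserved by sums, and by fixing or averaging over some of the arguments.

The next two lemmas are quantitative forms of the composition, mixing and implicit function theorems of Hartman (1959) and Veselý and Zajíček (1989). We include proofs because we need uniformity. In each case, the resulting bound depends only on the domains, the number and bounds of the given functions, and the contraction factor.

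**LEMMA 3.1** *(i) Compositions of d.c. maps are d.c. (ii) If $f_1,\dots,f_m$ are d.c. and $f$ is continuous with $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for all $x$, then $f$ is d.c.*

PROOF (i) It suffices to treat a convex, $M$-Lipschitz outer function $f$. Such a function is a supremum of affine functions with slopes of norm at most $M$. If the inner map $g$ has components $a_i-b_i$, with $a_i$ and $b_i$ convex, then $f\circ g+M\sum_i(a_i+b_i)$ is a supremum of convex functions.

(ii) Write $f_i=a_i-b_i$ and put $\varphi=\sum_{i,j}\max\{a_i+b_j,\,a_j+b_i\}$. Then $\varphi+\min\{f_i,f_j\}$ is convex for all $i,j$. We claim that $\varphi+f$ is convex.

If it is not, restrict it to a suitable segment and add an affine function and a small strictly convex quadratic, so that the sum has an interior maximum $s$. Choose $i$ and $j$ such that $f=f_i$ along a sequence tending to $s$ from the left, and $f=f_j$ along one from the right. By continuity, $f_i(s)=f_j(s)=f(s)$. Replacing $f$ by $\min\{f_i,f_j\}$ gives a strictly convex function whose value at $s$ is at least its value at a point on each side. This is impossible.

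Finally, each one-sided derivative of $\varphi+f$ along a segment equals that of some $\varphi+f_i$. This bounds the Lipschitz constant. □

The minimizer of a strictly convex quadratic program with linear constraints is a continuous, piecewise affine function of the linear term and the right-hand side, wherever the program is feasible (Bemporad *et al* (2002)). By (ii), such minimizers are d.c.

**LEMMA 3.2** *Let $S$ be a polytope, and let $G:S\times U\to S$ be d.c. Suppose that $G$ is a Euclidean contraction in its first argument, with factor $\sigma<1$. Then the fixed point $y(x)=G(y(x),x)$ is d.c. on $U$.*

PROOF After composing with the projection onto $S$, we may assume that $S$ is a box.

First let $S$ be an interval. Write $y-G(y,x)=f_1(y,x)-f_2(y,x)$, with $f_1$ and $f_2$ convex and $M$-Lipschitz. Put $f=\max\{f_1,f_2\}$ and $\tau=(1-\sigma)/2$. The function $f(\cdot,x)$ equals $f_2$ to the left of $y(x)$ and $f_1$ to the right, and $f_1-f_2$ has slope at least $2\tau$.

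If $y(x)$ is interior, the subdifferential of $f(\cdot,x)$ at $y(x)$ is thus an interval in $[-M,M]$ of length at least $2\tau$. If $y(x)$ is an endpoint, the subdifferential relative to $S$ contains $(-\infty,-M]$ or $[M,\infty)$. In either case it contains two consecutive points $a$ and $a+\tau$ of the finite set $\tau\mathbb Z\cap[-M-1,M+1]$. For such an $a$:

$$y(x)=\frac{m_a(x)-m_{a+\tau}(x)}{\tau},\qquad\text{where}\quad m_a(x)=\min_{y\in S}\{f(y,x)-ay\}$$

Each $m_a$ is convex and Lipschitz, and $y(x)$ is continuous. Lemma 3.1(ii) applies.

In higher dimension, solve the first equation for $y_1$ as a d.c. function of $x$ and the other coordinates $y'$. Substitute the result into the other equations to obtain a d.c. map $G'$. For fixed $x$, increments satisfy:

$$|\Delta y_1|^2+|\Delta G'|^2\le\sigma^2(|\Delta y_1|^2+|\Delta y'|^2)$$

Hence $G'$ is again a σ-contraction, and induction completes the proof. □

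**LEMMA 3.3** *Let ζ have a bounded density on a convex polytope $U\subset\mathbb R^n$. Let $\zeta'\in U$ satisfy $|\zeta'-\zeta|\le\delta$ and $\mathrm E(\zeta'\mid\zeta)=\zeta$. If $f$ is d.c., then $R=|\mathrm E(f(\zeta')\mid\zeta)-f(\zeta)|$ satisfies:*

$$R\le C\delta,\qquad \mathrm ER\le C\delta^2$$

*Here $C$ depends only on $U$ and on the bounds for $f$ and the density.*

PROOF The first estimate follows from Lipschitz continuity. For the second, we may take $f$ convex and extend it to a convex Lipschitz function on $\mathbb R^n$. Subtract a supporting affine function at ζ. The remainder is non-negative and convex, so on the cube $\zeta+[-\delta,\delta]^n$ it is at most the sum of its values at the vertices. With $g_v(x)=f(x+v)-f(x)$, this gives:

$$R\le\sum_{v\in\{\pm\delta\}^n}g_v(\zeta)=\frac12\sum_v\big[g_v(\zeta)-g_v(\zeta-v)\big]$$

Each bracket is non-negative, so we may replace the density by its upper bound. The Lebesgue integral of a bracket is $\int_Ug_v-\int_{U-v}g_v$. This is $O(\delta^2)$, because $g_v=O(\delta)$ and the symmetric difference of $U$ and $U-v$ has volume $O(\delta)$. □

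## 4 LAGRANGIAN ANALYSIS

Fix $M$ such that $(X-m)^2\le M$ for all $m\in[\varrho_-,u^T]$ and all strategies, on or off a tree. Put $\bar\beta=2(M+1)/\kappa$. Consider parameters $\eta=(\alpha,\beta,m)$, where α is a probability vector, $\beta\in[0,\bar\beta]^K$ and $m\in[\varrho_-,u^T]^K$. As in the embedding of Li and Ng (2000), we replace variances by second moments about fixed points:

$$F_\eta(X)=\sum_k\alpha_k\mathrm E_k(X-m_k)^2+\sum_k\beta_k(\varrho-\mathrm E_kX)$$

Up to a constant, $F_\eta$ equals $\mathrm E\,V_{T+1}(w_{T+1},\xi)$, where:

$$V_{T+1}(w,\cdot)=\ell\,(e^\top w)^2-2g\,e^\top w,\qquad \ell=\sum_k\alpha_kL_k,\qquad g=\sum_k\Big(\alpha_k(m_k+B)+\frac{\beta_k}2\Big)L_k$$

Note that $\ell\ge c$ and $g\ge\varrho_-\ell$. For histories $h\in\Xi^{t-1}$, define:

$$Q_t(y,h)=\mathrm E\,V_{t+1}\big(y\odot\xi_t,(h,\xi_t)\big),\qquad V_t(w,h)=\min_{y\in Y(w)}Q_t(y,h) \tag{4.1}$$

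Gradients refer to the first argument and are taken relative to $\mathbb R^N_+$. All holdings in period $t$ lie in $S_t=\{y\ge0:e^\top y\le u^{t-1}\}$. We first study a single stage.

**LEMMA 4.1** *Let $Q$ be convex and differentiable on $\mathbb R^N_+$, let $V(w)=\min_{Y(w)}Q$, and let $y$ be any minimizer at $w$.*

*(i) $V$ is convex and differentiable, with $\partial_iV(w)=\min_{a\in A_i}a^\top\nabla Q(y)$. The vector $\nu=(-\nabla V(w),\nabla Q(y))$ lies in $\mathcal K^*$ and is orthogonal to $(w,y)$.*

*(ii) Suppose that $Q$ is strongly convex with Lipschitz gradient on $S_t$, and let $w,w'\in S_t$ have minimizers $y,y'$. Then:*

$$(\nabla V(w)-\nabla V(w'))^\top(w-w')\ge c\,|y-y'|^2 \tag{4.2}$$

*If $Q$ is replaced by a convex differentiable function whose gradient differs by at most ε on $S_t$, then $y$ and ν change by at most $C\varepsilon$.*

PROOF (i) Put $p_i=\min_{a\in A_i}a^\top\nabla Q(y)$. Then $p^\top w'$ is the minimum of $\nabla Q(y)^\top y'$ over $y'\in Y(w')$. For $w'=w$, optimality shows that this minimum is attained at $y$. Convexity of $Q$ now gives $V(w')\ge V(w)+p^\top(w'-w)$.

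Conversely, write $y=\sum_iw_ia_i$, where $a_i\in\operatorname{conv}A_i$ and $a_i^\top\nabla Q(y)=p_i$. Then:

$$V(w')\le Q\Big(\sum_iw_i'a_i\Big)=V(w)+p^\top(w'-w)+o(|w'-w|)$$

Thus $p=\nabla V(w)$, and all the claims follow.

(ii) By (i), the left side of (4.2) is at least $(\nabla Q(y)-\nabla Q(y'))^\top(y-y')$, which proves the inequality. Let $\Pi(w,\cdot)$ be the projection onto $Y(w)$. Minimizers are characterized by:

$$y=\Pi\big(w,\;y-\tau\nabla Q(y)\big) \tag{4.3}$$

For small $\tau>0$, the right side is a contraction of $S_t$ with some factor $\sigma<1$. Perturbing the gradient by ε moves any fixed point by at most $\tau\varepsilon/(1-\sigma)$. The bound for ν follows from (i). □

**LEMMA 4.2** *For every $t$, the function $Q_t(\cdot,h)$ is strongly convex on $S_t$. The maps $\nabla Q_t$ and $\nabla V_t$, and the minimizer $y_t^*(w,h)$ in (4.1), are d.c. on $S_t\times\Xi^{t-1}$. All moduli and bounds are uniform in $h$ and η.*

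PROOF We use backward induction, starting from the smooth map $\nabla V_{T+1}$. If $\nabla V_{t+1}$ is d.c., then so is:

$$\nabla Q_t(y,h)=\mathrm E\big[\xi_t\odot\nabla V_{t+1}(y\odot\xi_t,(h,\xi_t))\big] \tag{4.4}$$

Suppose that strong convexity has been shown. The map Π is piecewise affine, so Lemma 3.2 applies to (4.3) and shows that $y_t^*$ is d.c. Lemmas 4.1(i) and 3.1 then show that $\nabla V_t$ is d.c.

It remains to prove strong convexity. For $t=T$, the Hessian is $2\mathrm E(\ell\,\xi_T\xi_T^\top)$, which is uniformly positive definite. For $t<T$, take $y$ and $y+d$ in $S_t$. For $s\in[0,1]$, and suppressing the history, put:

$$w(s)=(y+sd)\odot\xi_t,\qquad \psi(s)=\nabla V_{t+1}(w(s))^\top(d\odot\xi_t),\qquad \bar y(s)=y^*_{t+1}(w(s))$$

We must show that $\mathrm E(\psi(1)-\psi(0))\ge c|d|^2$. Both ψ and $\bar y$ are Lipschitz, and (4.2) gives $\psi'\ge c|\bar y'|^2$ almost everywhere.

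In case (A2)(a) we have $e^\top\bar y'=d^\top\xi_t$. The claim follows from $\mathrm E(d^\top\xi_t)^2\ge c|d|^2$.

In case (A2)(b), suppose that a crash occurs in period $t$. Every continuation from $w(s)$ then ends with wealth below $\varrho_-$, where all components of $\nabla V_{T+1}$ are negative. By (4.4) and Lemma 4.1(i), this sign propagates backwards to $\nabla Q_{t+1}$ on $Y(w(s))$. Hence (2.1) holds with equality at $\bar y(s)$ for every $s$.

Let $s\in(0,1)$ be a point where $\bar y$ is differentiable, and let $q$ attain the maximum in (2.1) there. The function $q^\top(\bar y-w)$ is non-positive and vanishes at $s$. Therefore $q^\top\bar y'(s)=q^\top(d\odot\xi_t)$. Since $\psi'\ge0$ outside the crash event, we obtain:

$$\mathrm E(\psi(1)-\psi(0))\ge c\,\mathrm E\Big[1_{\text{crash}}\min_{q\in\{\theta,1\}^N}\big(q^\top(d\odot\xi_t)\big)^2\Big]$$

The expectation on the right is continuous and homogeneous of degree two in $d$, and does not involve $h$ or η. It is positive for $d\ne0$, because $\xi_t$ has a density. □

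Following the rules $y_t^*$ from $w_1$ defines holdings $z_t(h)=(w_t,y_t)$ and, by Lemma 4.1(i), multipliers $\nu_t(h)\in\mathcal K^*$ with $\nu_t^\top z_t=0$. We regard them as functions of the whole path. By Lemmas 4.2 and 3.1, they are d.c. uniformly in η. So is the resulting excess wealth $X_\eta$. Backward induction with Lemma 4.1(ii) also shows that $z_t(h)$ is continuous in η.

**LEMMA 4.3** *Every strategy $z'$, with excess wealth $X'$, satisfies:*

$$F_\eta(X')-F_\eta(X_\eta)=\sum_k\alpha_k\mathrm E_k(X'-X_\eta)^2+\sum_t\mathrm E(\nu_t^\top z_t')$$

*All terms on the right are non-negative. In particular, $X_\eta$ minimizes $F_\eta$.*

PROOF Let $p_t$ be the value of $\nabla V_t$ along $z$. Expanding the quadratic $V_{T+1}$ gives the first sum plus $\mathrm E\,p_{T+1}^\top(w'_{T+1}-w_{T+1})$. By (4.4) and serial independence:

$$\mathrm E(p_{t+1}^\top w'_{t+1})=\mathrm E\big(\nabla Q_t(y_t)^\top y_t'\big)=\mathrm E(p_t^\top w_t')+\mathrm E(\nu_t^\top z_t')$$

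Sum over $t$ and subtract the same identity for $z$. □

## 5 APPROXIMATION ERRORS

The next lemma produces the extra order. It bounds each term of Lemma 4.3 by a uniform error of size δ times a mean error of size $\delta^2$.

**LEMMA 5.1** *Let $z^u$ be a tree strategy, and let $\nu^u_t\in\mathcal K^*$ be node-dependent vectors orthogonal to $z_t^u$. Suppose that $\delta^2\le\Delta\le C\delta$, and that*

$$\varepsilon=\sum_t\big(|z^u_t-z_t(\xi^u)|+|\nu^u_t-\nu_t(\xi^u)|\big)$$

*satisfies $\varepsilon\le C\delta$ and $\mathrm E\varepsilon\le C\Delta$. Then $|X^u-\hat X|\le C\delta$ and:*

$$F_\eta(\hat X)\le F_\eta(X_\eta)+C\delta\Delta \tag{5.1}$$

*If also $m_k=\mathrm E_k\hat X$ for all $k$, then:*

$$F_\eta(\hat X)\le\inf\mathcal P+C\delta\Delta \tag{5.2}$$

PROOF We have $|X^u-X_\eta(\xi^u)|\le C\varepsilon$. Apply Lemma 3.3 to the pair $(\xi,\xi^u)$, with $\sqrt T\delta$ in place of δ. This gives:

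$$|X^u-X_\eta(\xi)|\le C\delta,\qquad|\hat X-X_\eta(\xi)|\le C\delta,\qquad\mathrm E|\hat X-X_\eta(\xi)|\le C\Delta \tag{5.3}$$

Thus $|X^u-\hat X|\le C\delta$, and the first sum in Lemma 4.3 is at most $C\delta\Delta$ for $z'=\hat z$.

For the second sum, let $\gamma_j$ be finitely many generators of $\mathcal K$. Write each $z\in\mathcal K$ as $\sum_j\lambda_j(z)\gamma_j$, where $\lambda(z)\ge0$ has least Euclidean norm. The $\lambda_j$ are continuous and piecewise affine, hence d.c. on the relevant compact set. We have:

$$\mathrm E\big(\nu_t(\xi)^\top\hat z_t\big)=\sum_j\mathrm E\big[(\nu_t(\xi)^\top\gamma_j)\,\lambda_j(z_t^u)\big]$$

Consider an outcome at which both factors of the $j$th term are positive. Orthogonality on the tree gives $(\nu_t^u)^\top\gamma_j=0$, so $\nu_t(\xi)^\top\gamma_j\le C\delta$. Orthogonality in the original problem gives $\lambda_j(z_t(\xi))=0$. The $j$th term is therefore at most:

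$$C\delta\,\mathrm E\big[1_{\{\lambda_j(z_t(\xi))=0\}}\lambda_j(z_t^u)\big]\le C\delta\,\mathrm E\big|\mathrm E(\lambda_j(z^u_t)\mid\xi)-\lambda_j(z_t(\xi))\big|\le C\delta\Delta$$

The last step uses $\mathrm E\varepsilon\le C\Delta$ and Lemma 3.3 for $\lambda_j\circ z_t$. This proves (5.1).

Now suppose that $m_k=\mathrm E_k\hat X$. By (5.3), $r_k=\mathrm E_kX_\eta-m_k$ is $O(\Delta)$. Let $X$ be feasible in $\mathcal P$ and put $D=X-X_\eta$. Feasibility, Lemma 4.3 and (2.2) give, in turn:

$$\begin{aligned}J(X)&\ge F_\eta(X)-\sum_k\alpha_k(\mathrm E_kD+r_k)^2\\&\ge F_\eta(X_\eta)+\sum_k\alpha_k\big(\operatorname{Var}_kD-2r_k\mathrm E_kD-r_k^2\big)\\&\ge F_\eta(X_\eta)-C\Delta^2\end{aligned}$$

Together with (5.1), this proves (5.2). □

We first apply the lemma to a modification of the tree problem:

$$\text{minimize}\quad\max_k\operatorname{Var}_k\big(\mathrm E(X^u\mid\xi)\big)\quad\text{over all strategies feasible in }\mathcal P^u \tag{$\hat{\mathcal P}$}$$

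Its objective is a maximum of $K$ convex quadratic forms. Their coefficients are the covariances of the barycentric weights of pairs of scenarios, so neighboring scenarios become coupled. By (2.4), $\inf\mathcal P\le\inf\hat{\mathcal P}\le\inf\mathcal P^u$. The value $\inf\hat{\mathcal P}$ is the exact worst-case variance of an implementable strategy.

**THEOREM 5.2** *Assume (A1)–(A3). For every tree of mesh $\delta\le\delta_0$ and every $\varrho\in I$, problem $\hat{\mathcal P}$ is feasible and:*

$$\inf\mathcal P\le\inf\hat{\mathcal P}\le\inf\mathcal P+C\delta^3$$

PROOF For given η, use the tree strategy $z^u_t=z_t(\xi^u)$ and put $\nu_t^u=\nu_t(\xi^u)$. Lemma 5.1 applies with $\varepsilon=0$ and $\Delta=\delta^2$. Let $\mu_k$ and $v_k$ be the mean and variance of the lift under $P_k$. They are continuous in η.

Map η to the projection of $(\alpha+v,\ \beta+\varrho e-\mu,\ \mu)$ onto the parameter set. By Brouwer's theorem this map has a fixed point. There, α is supported on the maximizers of $v_k$. Also, $\beta_k=0$ if $\mu_k>\varrho$, and $\beta_k=\bar\beta$ if $\mu_k<\varrho$. In particular $F_\eta(\hat X)\ge0$. By (5.1) and (A3):

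$$0\le F_\eta(X^\circ)+C\delta^3\le M-\kappa\sum_k\beta_k+C\delta^3$$

For small δ, this forces $\beta_k<\bar\beta$ for all $k$. Hence $\mu_k\ge\varrho$, so the strategy is feasible, $m_k=\mu_k$ and $\beta_k(\varrho-\mu_k)=0$. It follows that $F_\eta(\hat X)=J(\hat X)$, and (5.2) completes the proof. □

We now turn to the unmodified procedure.

**THEOREM 5.3** *Assume (A1)–(A3). For every tree of mesh $\delta\le\delta_0$ and every $\varrho\in I$, problem $\mathcal P^u$ is solvable and $\inf\mathcal P^u\le\inf\mathcal P+C\delta^2$. For any solution there is a probability vector α, supported on the models that maximize $\operatorname{Var}_kX^u$, such that:*

$$\sum_k\alpha_k\operatorname{Var}_k\hat X\le\inf\mathcal P+C\delta(\delta^2+\omega) \tag{5.4}$$

*Moreover, $J(\hat X)\le\inf\mathcal P+C\delta^3$ in each of the following cases:*

*(a) $K=1$;*

*(b) (A4) holds, and $\mathcal P$ has a solution whose worst-case variance is attained by only one model. In this case $\delta_0$ may depend on ϱ.*

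PROOF Theorem 5.2, applied to the target $\varrho_++\kappa/2$, provides a tree strategy that exceeds all the mean constraints by at least $\kappa/2$. Hence the compact convex problem $\mathcal P^u$ is solvable and has Lagrange multipliers α and β. Any solution $z^u$ satisfies complementary slackness and minimizes:

$$\sum_k\alpha_k\operatorname{Var}_kX^u+\sum_k\beta_k(\varrho-\mathrm E_kX^u)$$

Comparison with the strictly feasible strategy gives $\sum_k\beta_k\le2M/\kappa\le\bar\beta$.

Let $m_k$ be the means of this solution, and put $\eta=(\alpha,\beta,m)$. The tree version of $F_\eta$ exceeds the displayed Lagrangian by a sum of squares that vanishes at $z^u$. Thus $z^u$ minimizes it as well. At every node, $z^u$ therefore solves the tree version of (4.1). We denote its functions by $Q^u_t$ and $V^u_t$; the terminal function has $L_k^u$ in place of $L_k$. Lemma 4.1(i) supplies the vectors $\nu_t^u$.

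At a node $h$, let $\varepsilon_t(h)=\sup_{y\in S_t}|\nabla Q^u_t(y,h)-\nabla Q_t(y,h)|$. Put $\varepsilon_{T+1}=\sum_k|L^u_k-L_k(\xi^u)|$. Then $|\nabla V^u_{t+1}-\nabla V_{t+1}|\le C\varepsilon_{t+1}$ on $S_{t+1}$. This is immediate for $t=T$ and follows from Lemma 4.1(ii) otherwise.

The integrand in (4.4) is d.c. in $\xi_t$, uniformly in $y$ and $h$. Lemma 3.3, applied conditionally on the node, gives:

$$\varepsilon_t\le C\delta^2+C\,\mathrm E(\varepsilon_{t+1}\mid\xi^{u,t-1})$$

By Lemma 2.1 and induction, $\varepsilon_t\le C\delta$ and $\mathrm E\varepsilon_t\le C(\delta^2+\omega)$. Going forward in time, Lemma 4.1(ii) and the Lipschitz bounds of Lemma 4.2 yield:

$$|z_t^u-z_t(\xi^u)|+|\nu_t^u-\nu_t(\xi^u)|\le C(\varepsilon_1+\dots+\varepsilon_t)$$

So Lemma 5.1 applies with $\Delta=\delta^2+\omega$. By complementary slackness, (5.2) is exactly (5.4).

Since $\inf\mathcal P^u=\sum_k\alpha_k\operatorname{Var}_kX^u$ and $|X^u-\hat X|\le C\delta$, relations (2.4) and (5.4) give $\inf\mathcal P^u\le\inf\mathcal P+C\delta^2$. Case (a) follows from $\omega=0$.

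In case (b), let $X^*$ be the given solution and $k^*$ its worst model. The average of $\hat X$ and $X^*$ is feasible, so:

$$\inf\mathcal P\le\tfrac12\big(J(\hat X)+\inf\mathcal P\big)-\tfrac14\min_k\operatorname{Var}_k(\hat X-X^*)$$

By (1.1) and (2.2), both $\hat X$ and $X^u$ are within $C\delta$ of $X^*$ in $L^2$. For small δ, the model $k^*$ is therefore the only worst model for each of them. The left side of (5.4) then equals $J(\hat X)$, and $\omega\le C\delta^2$ by Lemma 2.1. □

**REMARK 5.4** Under (A4), third order can also be restored by adjusting only $K$ numbers. Replace the objective of $\mathcal P^u$ by $\max_k(\operatorname{Var}_kX^u-d_k)$, with $d\in[0,M]^K$. The proof of (5.4) is unchanged, and α is now supported on the maximizers of the new objective. By (2.2), the optimal $X^u$ is unique, and hence continuous in $d$. Brouwer's theorem gives a $d$ with $d_k=\mathrm E_k(X^u-\hat X)^2$ for all $k$. For this $d$, (2.4) shows that the left side of (5.4) equals $J(\hat X)$.

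## 6 LOWER BOUNDS

We first show that the tree bound cannot reveal the third-order accuracy of its own strategy.

**PROPOSITION 6.1** *Under (A1)–(A4), $\inf\mathcal P^u\ge(1+c\delta^2)\inf\mathcal P$.*

PROOF Fix a model $k$ and a tree strategy. Let $d_t$ be its holdings in excess of the benchmark, and let $d_t^{\,r}$ be their risky part. Let $R_t$ be the difference between its excess wealth after $t$ periods and that of its lift. Then:

$$R_t=d_t^\top(\xi_t^u-\xi_t)+(d_t-\hat d_t)^\top\xi_t$$

The two terms are orthogonal by (2.3). Because the density is bounded, all barycentric weights of $\xi_t$ exceed some fixed $c$ with probability at least $1/2$. Because the simplices are scaled copies of finitely many shapes, it follows that:

$$\mathrm E_kR_t^2\ge c\delta^2\,\mathrm E_k|d_t^{\,r}|^2+c\,\mathrm E_k|d_t-\hat d_t|^2$$

Without cash, $X^u=d_T^\top\xi^u_T$, so $\mathrm E_kR_T^2\ge c\delta^2\operatorname{Var}_kX^u$.

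With cash, $e^\top(d_t-\hat d_t)=R_{t-1}$, and iteration gives $\mathrm E_kR_T^2\ge c\delta^2\sum_t\mathrm E_k|d_t^{\,r}|^2$. Since $X^u$ is a constant plus $\sum_td_t^\top(\xi^u_t-e)$, the same conclusion holds.

By (2.4), lifting thus multiplies every variance by at most $1-c\delta^2$. □

Next, Theorem 5.3(a) fails under model risk. Lifting removes a different amount of variance under each model, so the worst model on the tree need not be the worst model for the lift.

**THEOREM 6.2** *There is an instance satisfying (A1)–(A4), with $K=T=2$, one risky asset and no transaction costs, in which the lift of the solution of $\mathcal P^u$ satisfies $J(\hat X)\ge\inf\mathcal P+c\delta^2$ for all small δ.*

PROOF Take cash and an asset with return $1+r_t/2$, where $r_t\in[-1,1]$. The benchmark is $B=1$ and the target is $\varrho=1/10$. Under $P_k$, let $r_t$ have a smooth positive density with $\mathrm E_kr_t=\mathrm E_kr_t^2=\mu_{k,t}$, where:

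$$(\mu_{1,1},\mu_{1,2})=(7/8,\,1/2),\qquad(\mu_{2,1},\mu_{2,2})=(3/4,\,3/4)$$

Such densities exist. Indeed, the moment pairs of smooth positive densities form a convex dense subset of $\{(\mu,s):\mu^2\le s\le1\}$, and hence include its interior.

We recall the single-model solution (Li and Ng (2000)). Let the $r_t$ have means $\mu_t$ and second moments $s_t$, and put $\pi_t=\mu_t/s_t$ and $v=\prod_t(1-\mu_t^2/s_t)$. Minimizing period by period gives $\mathrm E(a-X)^2\ge a^2v$ for every strategy and every real $a$. Hence $\mathrm EX\ge\varrho$ implies $\operatorname{Var}X\ge\varrho^2v/(1-v)$. Equality holds for:

$$X=a(1-Z),\qquad Z=(1-\pi_1r_1)(1-\pi_2r_2),\qquad a=\frac{\varrho}{1-v} \tag{6.1}$$

The risky holdings are $2a\pi_1$ and $2a\pi_2(1-\pi_1r_1)$. They are admissible whenever $\pi_t\in[0,1]$ and $0\le a\le1/5$.

Both models have $\pi_t=1$ and $v=1/16$. They therefore share the solution (6.1), and $\inf\mathcal P=\varrho^2/15$. Increasing $a$ slightly verifies (A3).

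On the tree, means are unchanged. Second moments of $r_t$ increase by $\epsilon+O(\delta^3)$, where $\epsilon=(2\delta)^2/6$ and $2\delta$ is the grid spacing in $r_t$. Let $X^u=a(1-Z^u)$ be the solution (6.1) for the tree version of $P_1$. Its coefficients are $\pi_t=1-\epsilon/\mu_{1,t}+O(\delta^3)$. Its lift is $a(1-\hat Z)$, with $\hat Z=\prod_t(1-\pi_tr_t)$. Up to $O(\delta^3)$, multiplication of the one-period moments gives:

| | $\mathrm E_kZ^u=\mathrm E_k\hat Z$ | $\mathrm E_k(Z^u)^2$ | $\mathrm E_k\hat Z^2$ |
|---|---|---|---|
| $k=1$ | $\frac1{16}+\frac{35}{56}\epsilon$ | $\frac1{16}+\frac58\epsilon$ | $\frac1{16}$ |
| $k=2$ | $\frac1{16}+\frac{33}{56}\epsilon$ | $\frac1{16}+\frac12\epsilon$ | $\frac1{16}$ |

For small δ, the first column shows that $\mathrm E_2X^u>\mathrm E_1X^u=\varrho$. Furthermore:

$$\operatorname{Var}_1Z^u-\operatorname{Var}_2Z^u=\Big(\frac18-\frac1{224}\Big)\epsilon+O(\delta^3)>0$$

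Thus $X^u$ solves $\mathcal P^u$, and it is the only solution by (2.2). After lifting, the order is reversed:

$$\operatorname{Var}_2\hat X-\operatorname{Var}_1\hat X=\frac{a^2\epsilon}{224}+O(\delta^3)$$

The single-model bound gives $\operatorname{Var}_1\hat X\ge\varrho^2/15=\inf\mathcal P$, and the claim follows. □

Finally, the exponent three is optimal. The obstacle is a kink in the optimal strategy that moves with the target. It also limits polynomial, spline and all other linear decision rule families.

**THEOREM 6.3** *Let $K=1$, $T=2$, $B=0$ and $\theta=1$. Take cash and one asset whose returns $\xi_1,\xi_2$ are independent and uniform on $[1/2,2]$. There is an interval $I$, for which (A1)–(A3) hold, with the following property. For every $n\ge1$ and every $n$-dimensional linear space $\mathcal S$ of square integrable functions of $\xi_1$, there is a $\varrho\in I$ at which every feasible strategy with second-period risky holding in $\mathcal S$ satisfies:*

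$$J(X)\ge\inf\mathcal P+\frac1{96\,(16n)^3}$$

PROOF The excess return $r_t=\xi_t-1$ has $\mathrm Er_t=\mathrm Er_t^2=1/4$ and variance $3/16$. For $a\in[3/2,7/4]$, we minimize $\mathrm E(X-2a)^2$ over all strategies.

Given wealth $x\le2$ after the first period, the best risky holding is $y_a(x)=\min\{x,2a-x\}$. The resulting value function has derivative $V'(x)=\frac72x-5a-2(x-a)_+$. Full investment is optimal in the first period, because:

$$\mathrm E\big(r_1V'(\xi_1)\big)\le\tfrac74-\tfrac54a<0$$

The minimizer is therefore $X_a=\xi_1+y_a(\xi_1)r_2$. Put $\varrho_a=\mathrm EX_a$ and $I=[\varrho_{3/2},\varrho_{7/4}]$. The largest attainable mean is $25/16>\varrho_{7/4}$, so (A3) holds.

Let $X$ be feasible for $\varrho_a$, with second-period risky holding $y(\xi_1)$. Since $\varrho_a\le\mathrm EX<2a$, and $X_a$ is the projection of $2a$ onto a convex set:

$$\operatorname{Var}X-\operatorname{Var}X_a\ge\mathrm E(X-2a)^2-\mathrm E(X_a-2a)^2\ge\mathrm E(X-X_a)^2\ge\tfrac3{16}\|y-y_a\|^2 \tag{6.2}$$

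The norm is that of $L^2$ under the law of $\xi_1$, and the last step conditions on $\xi_1$. In particular, $X_a$ solves $\mathcal P$.

We finish with a standard argument from the theory of $n$-widths (Pinkus (1985)). Put $h=1/(16n)$ and $a_j=3/2+jh$ for $0\le j\le4n$. For odd $j$, the function $y_{a_{j-1}}-2y_{a_j}+y_{a_{j+1}}$ is a tent of depth $2h$ on $[a_{j-1},a_{j+1}]$. These $2n$ functions are orthogonal, and each has squared norm $16h^3/9$.

The orthogonal projection onto $\mathcal S$ has trace $n$. Hence one of the tents has squared distance at least $8h^3/9$ from $\mathcal S$. By the triangle inequality, one of the three functions $y_a$ that form it has squared distance at least $h^3/18$. Now (6.2) gives a loss of at least $h^3/96$. □

On a tree with $n$ nodes after the first period, every lifted second-period holding lies in the span of $n$ barycentric weight functions. A uniform grid has $n$ of order $1/\delta$, so Theorems 5.2 and 5.3(a) are sharp. Moving the grid points does not help if one tree is to serve the whole frontier.

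Those theorems are also sharp at a fixed target. Take $a=3/2$ and a uniform grid whose number of cells is not divisible by three. The kink of $y_a$ then trisects a cell. On that cell, $y_a$ has squared distance $c\delta^3$ from the affine functions, and (6.2) applies.

### Concluding remarks

With $d$ risky assets, a regular tree has order $\delta^{-dT}$ scenarios. Under (A1)–(A4), and when the optimal variance is positive, the bound $\inf\mathcal P^u$ needs a mesh of order $\varepsilon^{1/2}$ to reach accuracy ε, which means a grid of order $\varepsilon^{-dT/2}$ scenarios. For $\hat{\mathcal P}$, order $\varepsilon^{-dT/3}$ suffices. The same is true for the original strategy when a single model determines the worst-case variance.

Our constants depend on $N$, $T$ and $K$, and we have not tried to optimize them. Markets with both cash and positive transaction costs are not covered. There, a wealthy investor can secure the ideal outcome and discard the surplus, so the strong convexity in Lemma 4.2 can fail.
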